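# Least-squares Quasiconformal Maps of Noisy Beltrami Fields: Least-area Limits and a Sharp Threshold for Bijectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares quasiconformal (LSQC) operator turns a facewise constant Beltrami field and two pinned vertices into a free-boundary map. We determine what it returns when a smooth field is perturbed by independent noise of amplitude $\varepsilon$ on a mesh of size $h$, with interior pins. If $h\ll\varepsilon\ll|\log h|^{-1/2}$, the output converges to the solution of the Beltrami equation of least weighted area. For suitable noise variances this limit is explicit, does not depend on the mesh, and is a diffeomorphism onto a convex domain. With such noise and $\varepsilon=h^\gamma$, the discrete map is a homeomorphism with high probability when $1/2<\gamma<1$, and fails to be injective near both pins when $0<\gamma<1/2$. Noise of small fixed amplitude collapses the map. The proof also yields a deterministic variant of LSQC, with the same sparsity, which converges and is bijective on all sufficiently fine quasi-uniform meshes.

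## 1 Introduction

Surface flattening and registration often require a planar map whose image is not known in advance. Xu and Lui [19] represent such a map by a Beltrami field $\nu$, constant on the faces of a mesh, and two pinned vertices $p_1,p_2$. Up to a similarity, the map is recovered as the piecewise linear solution of

$$
\min_f\ \int|f_{\bar z}-\nu f_z|^2\,dA\quad\text{subject to}\quad f(p_1)=0,\ f(p_2)=1. \tag{1}
$$

They study the dependence of the solution on $\nu$ for a fixed mesh. They also train a network to imitate (1) on fields made from images with added noise, and use it for optimization [19, 20].

A mesh has about twice as many faces as vertices, so a noisy field is in general not the Beltrami coefficient of any piecewise linear map. This suggests a question: *what does LSQC compute from a noisy field, and is the result bijective?* Earlier work approaches this question from two sides.

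**(A) Free-boundary least-squares maps.** Problem (1) descends from least-squares conformal maps [12] and their quasiconformal extension [17]. Mullen et al. [14] describe artifacts caused by pins and by irregular sampling. Sawhney and Crane [18] point out that the smooth problem has infinitely many exact solutions, so the choice among them must come from the discretization. Dym, Lipman and Slutsky [7] remove this ambiguity by prescribing a triangular target. Their linear scheme converges to a Riemann map, and it is bijective for Delaunay meshes and special triangles. We know of no earlier theorem on the effect of noise on (1).

**(B) Random Beltrami coefficients.** Normalized exact solutions of the Beltrami equation depend continuously on the coefficient [1]. Even independent noise of fixed amplitude on a fine grid leads to a deterministic quasiconformal limit, by theorems of Astala, Rohde, Saksman and Tao [2] and Ivrii and Marković [11]. The least-squares solution turns out to behave very differently.

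***Methodology.*** Noise $\varepsilon\xi$ adds the term $-\varepsilon\xi f_z$ to the residual in (1). Moving the vertices removes roughly half of its energy. The rest acts as a penalty of order $\varepsilon^2\int|f_z|^2$, which is a weighted area of the image. That noise in a least-squares problem acts as a quadratic penalty is a familiar idea [4]. Here the penalty tends to zero, yet it decides the limit, because the smooth problem has an infinite-dimensional kernel. We construct an approximate minimizer and estimate its error accurately enough to control the gradient on every face.

For example, take a lattice mesh of the unit disk, pins $0$ and $a\in(0,1)$, and $\nu=\varepsilon\xi$ with bounded, centered, independent and identically distributed $\xi_T$. Without noise, the output is $z/a$. With noise, it behaves as follows as $h\to0$.

| Amplitude | Output |
|---|---|
| $\varepsilon\ll h$ | converges to $z/a$ |
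| $h\ll\varepsilon\ll\lvert\log h\rvert^{-1/2}$ | converges to $\log(1-az)/\log(1-a^2)$ |
| $\varepsilon=h^\gamma$, $1/2<\gamma<1$ | is a homeomorphism |
| $\varepsilon=h^\gamma$, $0<\gamma<1/2$ | is not injective near either pin |
| $\lvert\log h\rvert^{-1/2}\ll\varepsilon\le\varepsilon_0$ | has gradient tending to $0$ in $L^1$ |

***Contributions.***

1. **The limit.** For every smooth Beltrami coefficient we identify the map selected by the noise (Theorem 1). The weight in the area is computed by a local form of Euler's formula (Proposition 5).
2. **A sharp exponent for bijectivity.** Injectivity is lost at $\varepsilon=h^{1/2}$ (Theorem 2). In particular, fields tending to zero uniformly can produce non-injective maps with probability tending to one.
3. **Sharpness of the range.** Theorem 1 fails for much smaller noise, for much larger noise, and for boundary pins (Theorem 3).
4. **A bijective solver.** Replacing the noise by the penalty it generates gives a convergent and bijective linear method, with no boundary data and no Delaunay condition (Theorem 4).

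**Roadmap.** Section 2 fixes the setting, and Section 3 establishes the basic properties of the noisy energy. Sections 4 to 7 prove the four theorems in order. Section 8 lists what remains open.

## 2 Mathematical Background

### 2.1 Quasiconformal Mappings of Least Area

Let $\Omega\subset\mathbb C$ be a bounded convex domain with $C^\infty$ boundary, and let $p_1,p_2\in\Omega$ be distinct. Let $\mu\in C^\infty(\overline\Omega)$, and fix $k$ with $\|\mu\|_\infty<k<1$. Write $\partial=\partial_z$, $\bar\partial=\partial_{\bar z}$, and

$$
\mathcal D=\bar\partial-\mu\partial,\qquad \mathcal H=\{g\in H^1(\Omega):\mathcal Dg=0\},\qquad Ju=u(p_2)-u(p_1).
$$

There is a $C^\infty$ diffeomorphism $w:\overline\Omega\to\overline{\mathbb D}$ with $\mathcal Dw=0$, $w(p_1)=0$ and $w(p_2)=a\in(0,1)$. To obtain it, solve the Beltrami equation for a smooth extension of $\mu$ [1], and compose with a Riemann map, which is smooth up to the boundary [16, Ch. 3]. The chain rule gives

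$$
\mathcal D(\Phi\circ w)=(1-|\mu|^2)\,\overline{\partial w}\,(\bar\partial\Phi)\circ w. \tag{2}
$$

Thus $\mathcal H$ consists of the maps $g=\Phi\circ w$ with $\Phi$ holomorphic and $\Phi'\in L^2(\mathbb D)$. The area of $g$, with multiplicity, is $\int_\Omega(1-|\mu|^2)|\partial g|^2=\int_{\mathbb D}|\Phi'|^2$. For compact $K\subset\Omega$, Cauchy's estimates give

$$
\sup_K\big(|\nabla g|+|g-g(p_1)|\big)\le C_K\|\partial g\|_{L^2(\Omega)}\qquad(g\in\mathcal H). \tag{3}
$$

**Definition 1.** A *weight* is a measurable function $m$ on $\Omega$ bounded between positive constants. We denote by $f_m$ the minimizer of $\int_\Omega m|\partial g|^2$ over $g\in\mathcal H$ with $g(p_1)=0$ and $g(p_2)=1$. The minimum is denoted by $\Lambda_m$.

By (3), $f_m$ exists and is unique, $\Lambda_m>0$, and

$$
\int_\Omega m\,\partial f_m\,\overline{\partial g}=\Lambda_m\overline{Jg}\qquad(g\in\mathcal H). \tag{4}
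$$

The following is a two-point form of Bieberbach's classical area principle [3].

**Proposition 1.** *If $m$ is a constant multiple of $1-|\mu|^2$, then $f_m$ equals*

$$
f_*=\frac{\log(1-aw)}{\log(1-a^2)}.
$$

*This is a bi-Lipschitz diffeomorphism of $\overline\Omega$ onto a convex set.*

*Proof.* If $\Phi=\sum_{n\ge1}c_n\zeta^n$ and $\Phi(a)=1$, then $1\le\sum n|c_n|^2\sum a^{2n}/n$. Equality holds exactly when $c_n$ is proportional to $a^n/n$. Since the area is $\pi\sum n|c_n|^2$, the formula follows. The extremal $\Phi$ is univalent near $\overline{\mathbb D}$. It is convex because $1+\zeta\Phi''/\Phi'=(1-a\zeta)^{-1}$ has positive real part. ∎

### 2.2 Discrete Setup and Notation

For $h\to0$, consider triangulations of convex polygons $\Omega_h$ whose boundary edges join consecutive points of $\partial\Omega$. The meshes are quasi-uniform: each face $T$ has diameter at most $h$ and inradius at least $h/\kappa$, with $\kappa$ fixed. The pins are vertices. Put $L=\log(1/h)$. Throughout, $h$ is small, and constants $c,C>0$ are independent of $h$ and $\varepsilon$.

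Let $V_h$ be the space of continuous piecewise linear complex functions, and $V_h^0$ the subspace vanishing on $\partial\Omega_h$. Let $I$ be nodal interpolation, and $W_h$ the space of facewise constant functions. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Omega_h)$.

We extend discrete functions to each thin segment of $\Omega\setminus\Omega_h$ by their formula on the adjacent face. These segments have total area $O(h^2)$, and the extension changes norms only by bounded factors.

For $\nu\in W_h$ with $\|\nu\|_\infty\le k$, put $D_\nu=\bar\partial-\nu\partial$. Since $\|\partial u\|=\|\bar\partial u\|$ for functions vanishing on the boundary,

$$
\|\nabla u\|\le C\|D_\nu u\|\qquad(u\in V_h^0). \tag{5}
$$

We use two standard tools.

- The discrete Sobolev inequality states that $\|u\|_\infty\le C\sqrt L\,\|u\|_{H^1}$ for $u\in V_h$ [5, §4.9].
- For $h\le r_1\le r_2/2$ there is a *logarithmic cutoff* $\eta\in V_h$ with $0\le\eta\le1$ and $\|\nabla\eta\|^2\le C/\log(r_2/r_1)$. It equals $1$ at the vertices in $B(p,r_1)$ and $0$ at those outside $B(p,r_2)$. It is the interpolant of a truncated logarithm.

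For $\psi\in W_h$, let $o_T(\psi)$ be the maximum of $|\psi_{T'}-\psi_T|$ over faces $T'$ touching $T$. Set

$$
|\psi|_{1,h}^2=\sum_To_T(\psi)^2,\qquad \|\psi\|_{1,h}^2=\|\psi\|^2+|\psi|_{1,h}^2.
$$

Let $\|\cdot\|_{-1,h}$ be the dual norm on $W_h$ with respect to $\langle\cdot,\cdot\rangle$. Multiplication by a bounded $s\in W_h$ with $o_T(s)\le Ch$ is bounded in both norms.

Let $\psi^V\in V_h$ take at each vertex the mean of the adjacent values of $\psi$. On $T$ we have $|\psi^V-\psi|+h|\nabla\psi^V|\le Co_T(\psi)$. Hence

$$
h^{-1}\|\psi^V-\psi\|+\|\nabla\psi^V\|\le C|\psi|_{1,h},\qquad \|\psi\|_\infty\le C\sqrt L\,\|\psi\|_{1,h}. \tag{6}
$$

### 2.3 Noisy Beltrami Fields

Let $\mu_h=(\mu_T)\in W_h$ consist of the face averages of $\mu$. Let $\xi=(\xi_T)$ be independent real or complex random variables such that, for a fixed $M$,

$$
\mathbb E\xi_T=0,\qquad|\xi_T|\le M,\qquad\sigma_T^2:=\mathbb E|\xi_T|^2\ge1/M.
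$$

Their laws may depend on $T$ and $h$. The noisy field is $\tilde\mu=\mu_h+\varepsilon\xi$, where $\varepsilon=\varepsilon(h)$ is small enough that $\|\tilde\mu\|_\infty\le k$. Put

$$
D=D_{\mu_h},\qquad \tilde D=D_{\tilde\mu}=D-\varepsilon\xi\partial,
$$

$$
\mathcal E(u,\phi)=\langle\tilde Du,\tilde D\phi\rangle,\qquad \|u\|_\varepsilon^2=\|Du\|^2+\varepsilon^2\|\partial u\|^2.
$$

Let $f_h$ be a minimizer of (1) with $\nu=\tilde\mu$, and let $\lambda_h=\mathcal E(f_h,f_h)$. For every $\phi\in V_h$, the function $\phi-\phi(p_1)-(J\phi)f_h$ vanishes at both pins. Therefore

$$
\mathcal E(f_h,\phi)=\lambda_h\overline{J\phi}\qquad(\phi\in V_h). \tag{7}
$$

Our main range of amplitudes is

$$
h/\varepsilon\to0\quad\text{and}\quad\varepsilon\sqrt L\to0. \tag{W}
$$

Let $P$ be the orthogonal projection of $W_h$ onto $DV_h^0$, and let $Q=1-P$. By (5), the equation $DS=P$ defines a map $S:W_h\to V_h^0$ with $\|\nabla S\psi\|\le C\|\psi\|$. The functions $e_T=|T|^{-1/2}\mathbf 1_T$ form an orthonormal basis of $W_h$.

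**Definition 2.** The *leverage* of a face is $\ell_T=\|Pe_T\|^2$. The *effective weight* $m_h\in W_h$ has the values $\sigma_T^2(1-\ell_T)$. The noise is *balanced* if, for some constant $c_*>0$,

$$
\|m_h-c_*(1-|\mu_h|^2)\|_{-1,h}\le Ch\sqrt L.
$$

Corollary 1 will show that every mesh carries balanced noise. We write "w.h.p." for "with probability tending to one", and $X_h=O_P(x_h)$ when $X_h/x_h$ is bounded in probability.

## 3 Properties of the Noisy Least-squares Quasiconformal Energy

We begin with two deterministic facts. The first says that the Beltrami residual controls the jumps of the gradient.

**Proposition 2.** *For $u\in V_h$ we have $|\partial u|_{1,h}\le C(h^{-1}\|Du\|+\|\partial u\|)$. The last term can be omitted if $\mu\equiv0$. Consequently, for $\varepsilon\ge h$,*

$$
\|\partial u\|_{1,h}\le Ch^{-1}\|u\|_\varepsilon,\qquad\|\nabla u\|_\infty\le Ch^{-1}\sqrt L\,\|u\|_\varepsilon. \tag{8}
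$$

*Proof.* Let $T,T'$ share an edge with unit direction $t$. The tangential derivative $t\partial u+\bar t\bar\partial u$ is the same on both faces. Thus, for any $\nu$,

$$
(t+\nu_T\bar t)(\partial u)_T+\bar t(D_\nu u)_T=(t+\nu_{T'}\bar t)(\partial u)_{T'}+\bar t(D_\nu u)_{T'}. \tag{9}
$$

For $\nu=\mu_h$, this bounds the jump of $\partial u$ by $C(|Du|_T+|Du|_{T'}+h|\partial u|_T)$. Faces that touch are joined by a bounded number of edge crossings, so squaring and summing gives the first claim. Then (8) follows from (6) and $\|Du\|_\infty\le Ch^{-1}\|Du\|$. ∎

**Proposition 3.** *Each $u\in V_h$ can be written as $u^\sharp+u'$, where $u^\sharp\in\mathcal H$ and*

$$
\|\nabla u'\|_{L^2(\Omega)}+L^{-1/2}\|u'\|_\infty\le C(\|Du\|+h\|\partial u\|).
$$

*Proof.* Write $u=\Phi\circ w$, $\beta=\mathbf 1_{\mathbb D}\bar\partial\Phi$ and $X=\|Du\|+h\|\partial u\|$. By (2), $\|\beta\|_{L^2}\le CX$ and $\|\beta\|_\infty\le CX/h$. Let $\Psi=\beta*\frac1{\pi\zeta}$. Then $\bar\partial\Psi=\beta$ and $\|\partial\Psi\|_{L^2(\mathbb C)}=\|\beta\|_{L^2}$. Splitting the convolution at distance $h$ gives $|\Psi|\le C(h\|\beta\|_\infty+\sqrt L\|\beta\|_{L^2})$ on $\mathbb D$. Take $u'=\Psi\circ w$. ∎

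For a compact set $K\subset\Omega$ containing the pins, put $N_K(u)=\|\nabla u\|_{L^2(\Omega)}+\sup_K|u|$. Proposition 3 and (3) imply

$$
N_K(u)\le C_K\big(\|\partial u\|+\sqrt L\,\|Du\|\big)\qquad(u\in V_h,\ u(p_1)=0). \tag{10}
$$

Next we show that the noise makes the energy coercive. The mechanism is the holonomy of a piecewise constant Beltrami field around a vertex. This is the holonomy of the similarity surfaces studied by Chéritat and Tahar [6].

**Proposition 4.** *Under (W), with probability at least $1-Ch$,*

$$
\mathcal E(u,u)\ge c\|u\|_\varepsilon^2\qquad\text{for all }u\in V_h.
$$

*On this event $f_h$ is unique.*

*Proof.* List the faces around an interior vertex $v$ as $T_1,\dots,T_d$, in cyclic order. Let $t_j$ be the unit vector from $v$ along $T_j\cap T_{j+1}$. Applying (9) once around $v$ gives, for each $i$,

$$
|H_v-1|\,|\partial u|_{T_i}\le C\sum_j|\tilde Du|_{T_j},\qquad H_v=\prod_j\frac{t_j+\tilde\mu_{T_j}\bar t_j}{t_{j-1}+\tilde\mu_{T_j}\bar t_{j-1}}.
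$$

The product is $1$ when all the coefficients equal $\mu(v)$. Taylor expansion gives $H_v-1=\varepsilon X_v+O(h+\varepsilon^2)$, where

$$
X_v=\sum_jc_j\xi_{T_j},\qquad c_j=\frac{\bar t_j}{t_j+\mu(v)\bar t_j}-\frac{\bar t_{j-1}}{t_{j-1}+\mu(v)\bar t_{j-1}}. \tag{11}
$$

If $\theta_j$ is the angle of $T_j$ at $v$, then $\frac12\sin\theta_j\le|c_j|\le C$. Hence $\mathbb E|X_v|^2\ge c$ and $|X_v|\le C$. It follows that $\mathbb P(|X_v|\ge c_0)\ge c_0$ for some $c_0>0$.

Call $v$ *good* if $|X_v|\ge c_0$, and let $G$ be the union of the stars of good vertices. For a small constant $\varepsilon_0$ and $h/\varepsilon_0\le\varepsilon\le\varepsilon_0$, good vertices satisfy $|H_v-1|\ge c_0\varepsilon/2$. Thus

$$
\varepsilon\|\partial u\|_{L^2(G)}\le C\|\tilde Du\|. \tag{12}
$$

For $x\in\Omega$ and $Ch\le r\le\operatorname{diam}\Omega$, the convex set $B(x,r)\cap\Omega$ contains a disk of radius $cr$. It therefore contains at least $c(r/h)^2$ stars of interior vertices with no common face. The events that these vertices are good are independent.

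Take $r=C_1h\sqrt L$, and cover $\Omega$ by $O(r^{-2})$ such sets $B_i$ with bounded overlap. If $C_1$ is large, Hoeffding's inequality [10] gives $|G\cap B_i|\ge c|B_i|$ except with probability $h^3$. So this holds for all $i$ with probability at least $1-Ch$.

On that event, Poincaré's inequality gives

$$
\|y\|_{L^2(B_i)}\le C\big(\|y\|_{L^2(G\cap B_i)}+r\|\nabla y\|_{L^2(B_i)}\big)\qquad(y\in H^1(B_i)).
$$

Apply this to $y=(\partial u)^V$, square, and sum over $i$. By (6), (12) and Proposition 2,

$$
\|\partial u\|\le C\varepsilon^{-1}\|\tilde Du\|+Cr|\partial u|_{1,h}\le C(\varepsilon^{-1}+\sqrt L)\|\tilde Du\|+C\varepsilon\sqrt L\,\|\partial u\|.
$$

By (W) the last term can be absorbed, so $\varepsilon\|\partial u\|\le C\|\tilde Du\|$. Finally, $\|Du\|\le\|\tilde Du\|+M\varepsilon\|\partial u\|$. ∎

The leverages add up to the number of interior vertices, as in Foster's theorem on effective resistances [8]. This is about half the number of faces. The same count holds locally.

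**Proposition 5.** *We have $1-\ell_T\ge c$ for every face. Moreover, for $\psi\in W_h$,*

$$
\Big|\sum_T\big(\ell_T-\tfrac12\big)\psi_T\Big|\le Ch^{-1}\sqrt L\,\|\psi\|_{1,h}. \tag{13}
$$

*Proof.* Put $u^T=Se_T$. Then $\|\nabla u^T\|\le C$ and $\|u^T\|_\infty\le C\sqrt L$.

If $T$ has no interior vertex, then $\ell_T=0$. Otherwise let $v$ be an interior vertex of $T$, and use (9) with the constant $\nu=\mu(v)$. The jumps of $\partial u^T$ around $v$ sum to zero, which gives $\sum_jc_j(D_\nu u^T)_{T_j}=0$ with $c_j$ as in (11). On the star of $v$,

$$
D_\nu u^T=e_T-Qe_T+O(h|\partial u^T|).
$$

Hence $1\le C\|Qe_T\|+Ch$. Since $\|Qe_T\|^2=1-\ell_T$, the first claim follows.

For (13), define $Z:V_h^0\to V_h^0$ by $Zu=I(\psi^Vu)$. As $SD$ is the identity on $V_h^0$,

$$
\operatorname{tr}(DZS)=\operatorname{tr}Z=\sum_{v\text{ interior}}\psi^V(v).
$$

On $T$ we have $DZu^T=\psi_TDu^T+O(h^{-1}\sqrt L\,o_T(\psi))$. Computing the trace in the basis $(e_T)$ therefore gives

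$$
\operatorname{tr}(DZS)=\sum_T\ell_T\psi_T+O\Big(\sqrt L\sum_To_T(\psi)\Big).
$$

The angles of a face sum to $\pi$, and those at an interior vertex sum to $2\pi$. There are $O(h^{-1})$ boundary vertices. Distributing $\psi_T$ among the vertices of $T$ in proportion to the angles gives

$$
\sum_T\psi_T=2\sum_{v\text{ interior}}\psi^V(v)+O\Big(\sum_To_T(\psi)+h^{-1}\|\psi\|_\infty\Big).
$$

Now use $\sum_To_T(\psi)\le Ch^{-1}|\psi|_{1,h}$ and (6). ∎

**Corollary 1.** *Let $\bar A$ be the mean area of a face.*

1. *On any of our meshes, noise with $\sigma_T^2=(1-|\mu_T|^2)/(1-\ell_T)$ is balanced.*
2. *Let $\sigma_T^2=(1-|\mu_T|^2)\bar A/|T|$, which is the scaling of white noise averaged over faces. If the face density $\bar A/|T|$ converges weakly to $\varrho$, then $m_h$ converges weakly to $\frac12\varrho(1-|\mu|^2)$.*
3. *Suppose $\sum_T\big||T|-\bar A\big|\le Ch$, as for a lattice mesh modified within $O(h)$ of the boundary and the pins. Then noise with $\sigma_T^2=1-|\mu_T|^2$ is balanced.*

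*Proof.* In case 1 the variances are bounded by Proposition 5, and $m_h=1-|\mu_h|^2$. In case 2, apply (13) to $\bar A(1-|\mu_h|^2)\psi$. This gives $\|m_h-\sigma^2/2\|_{-1,h}\le Ch\sqrt L$, and testing with face averages of smooth functions gives the weak limit. In case 3 the variances differ from those of case 2 by $O(h)$ in $L^1$, hence by $O(h\sqrt L)$ in $\|\cdot\|_{-1,h}$ by (6). So Definition 2 holds with $c_*=1/2$. ∎

## 4 Convergence of the LSQC Minimizer to the Map of Least Area

**Theorem 1.** *Assume (W), and let $K\subset\Omega$ be compact and contain the pins.*

1. *If $m_h\to m$ weakly in $L^2(\Omega)$, then $N_K(f_h-f_m)\to0$ and $\lambda_h/\varepsilon^2\to\Lambda_m$ in probability.*
2. *If the noise is balanced, these conclusions hold with $m=c_*(1-|\mu|^2)$, and*

$$
N_K(f_h-f_*)=O_P\big(h/\varepsilon+\varepsilon\sqrt L\big).
$$

The limit $m$ is a weight by Proposition 5. The proof needs four lemmas. The first two use classical finite element techniques: cutoffs as in Nitsche and Schatz [15], higher integrability, and duality.

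**Lemma 1 (discrete Caccioppoli inequality).** *Let $\nu,R\in W_h$ with $\|\nu\|_\infty\le k$, and let $u,\eta\in V_h$ with $0\le\eta\le1$. Suppose that $I(\eta u)\in V_h^0$ and $\langle D_\nu u+R,D_\nu I(\eta^2u)\rangle=0$. Put $\omega_T=|\nabla\eta|_T\max_T|u|$. Then*

$$
\|\nabla I(\eta u)\|\le C\big(\|\omega\|+\|R\|_{L^2(\operatorname{supp}\eta)}\big).
$$

*Proof.* Let $y=I(\eta u)$ and $\hat\eta_T=\max_T\eta$. Comparing nodal values on each face gives

$$
\nabla y=\hat\eta\nabla u+O(\omega),\qquad \nabla I(\eta^2u)=\hat\eta\,(\nabla y+O(\omega)).
$$

The hypothesis becomes $\langle D_\nu y+O(\omega)+\hat\eta R,\ D_\nu y+O(\omega)\rangle=0$. Apply the Cauchy–Schwarz inequality and (5). ∎

Fix $g\in\mathcal H\cap C^\infty(\overline\Omega)$ with $g(p_1)=0$. Constants may now depend on $g$, except those denoted by $C_0$. Define the deterministic functions

$$
R=DIg,\qquad g_h=Ig-SR,\qquad r=Dg_h=QR,\qquad b=\partial g_h.
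$$

Interpolation estimates give $\|R\|_\infty\le Ch$. Hence $\|r\|+\|\nabla(g_h-g)\|\le Ch$. For bijectivity we need to improve on these bounds by a small power.

**Lemma 2 (improved consistency).** *There is $\alpha>0$ such that $\|\nabla(g_h-g)\|_\infty\le Ch^\alpha$ and, for $h\le\varepsilon\le1$,*

$$
|\langle r,D\phi\rangle|\le Ch(h/\varepsilon)^\alpha\|\phi\|_\varepsilon\qquad(\phi\in V_h).
$$

*Proof.* Let $u=-SR$, extended in this proof by zero outside $\Omega_h$. Then $r=Du+R$ is orthogonal to $DV_h^0$.

*Step 1: higher integrability.* We claim that every disk $B$ satisfies

$$
\Big(\frac1{|B|}\int_B|\nabla u|^2\Big)^{1/2}\le\frac C{|B|}\int_{5B}|\nabla u|+Ch. \tag{14}
$$

If the radius $t$ of $B$ is less than $h$, this holds because each face meeting $B$ covers a fixed fraction of $5B$.

If $t\ge h$, let $\eta$ interpolate a cutoff that is $1$ on $2B$, vanishes outside $3B$, and has gradient $O(1/t)$. Let $\beta$ be the mean of $u$ on $5B$ if $4B\subset\Omega_h$, and let $\beta=0$ otherwise. In the second case $u$ vanishes on a fixed fraction of $5B$, by convexity. Lemma 1 for $u-\beta$ and the Sobolev–Poincaré inequality give

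$$
\|\nabla u\|_{L^2(B)}\le Ct^{-1}\|u-\beta\|_{L^2(5B)}+Cht\le Ct^{-1}\|\nabla u\|_{L^1(5B)}+Cht.
$$

This proves (14).

We use Gehring's lemma in the following form [9, Ch. V]. Suppose the $L^2$ mean of $y\ge0$ on every disk $B$ is at most $C$ times its $L^1$ mean on $5B$. Then its $L^p$ mean on $B$ is at most $C'$ times its $L^2$ mean on $5B$, where $p>2$ and $C'$ depend only on $C$.

Applying this to $y=|\nabla u|+h$ on a disk containing $\Omega$ gives $\|\nabla u\|_{L^p}+\|r\|_{L^p}\le Ch$. Since $\nabla u$ is constant on faces, $\|\nabla u\|_\infty\le Ch^{1-2/p}$.

*Step 2: a negative norm.* We claim that

$$
|\langle r,\psi\rangle|\le Ch^2\|\psi\|_{H^1(\Omega)}\qquad(\psi\in H^1(\Omega)). \tag{15}
$$

For $y\in V_h$, the function $Dy-\mathcal Dy=(\mu-\mu_h)\partial y$ has mean zero on each face. Its pairing with $\psi$ is therefore $O(h^2\|\partial y\|\|\nabla\psi\|)$. Also $\mathcal DIg=\mathcal D(Ig-g)$ and $\|Ig-g\|_\infty\le Ch^2$. Integration by parts and the trace inequality now prove (15) with $R$ in place of $r$. The same argument applies to $Du$ once we know that $\|u\|\le Ch^2$.

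To show this, let $y\in H_0^1(\Omega)$ solve $\mathcal D^*\mathcal Dy=u$. This Dirichlet problem is coercive, with smooth coefficients and boundary, so $\|y\|_{H^2}\le C\|u\|$ [13, Ch. 4]. We have $Iy\in V_h^0$ and $\|DIy-\mathcal Dy\|\le Ch\|u\|$. Hence, up to errors $O(h^2\|u\|)$,

$$
\|u\|^2=\langle\mathcal Du,\mathcal Dy\rangle\simeq\langle Du,DIy\rangle=-\langle R,DIy\rangle\simeq-\langle R,\mathcal Dy\rangle.
$$

The last expression is $O(h^2\|u\|)$ by the bound for $R$. This proves (15).

*Step 3: a boundary cutoff.* We may assume that $\phi$ has mean zero, so that $\|\phi\|_{H^1}\le C\varepsilon^{-1}\|\phi\|_\varepsilon$. Let $\eta$ be smooth, zero near $\partial\Omega$, and equal to $1$ at distance at least $t\le1$ from $\partial\Omega$, with $|\nabla^j\eta|\le Ct^{-j}$ for $j\le2$. Facewise interpolation estimates give

$$
\|DI(\eta\phi)-\eta D\phi-\phi\,\mathcal D\eta\|\le Cht^{-2}\|\phi\|_{H^1}.
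$$

Since $r$ is orthogonal to $DI(\eta\phi)$, it follows that

$$
\langle r,D\phi\rangle=\langle r,(1-\eta)D\phi\rangle-\langle r,\phi\,\mathcal D\eta\rangle+O(h^2t^{-2}\|\phi\|_{H^1}).
$$

The first term is supported on a set of area $O(t)$, and we bound it by Step 1 and Hölder's inequality. We bound the second by (15). The result is

$$
|\langle r,D\phi\rangle|\le Ch\big(t^{1/2-1/p}+t^{-2}h/\varepsilon\big)\|\phi\|_\varepsilon.
$$

Take $t=(h/\varepsilon)^{1/4}$ and $\alpha=\frac14(\frac12-\frac1p)$. ∎

In particular, $\|b\|_\infty\le C$. Let $\Pi$ be the orthogonal projection of $W_h$ onto $QDV_h$.

**Lemma 3 (averaging of the noise).** *We have*

$$
\mathbb E\|\bar\xi r\|_{-1,h}^2\le Ch^4L,\qquad\mathbb E\|\Pi(\xi b)\|^2\le Ch,\qquad\mathbb E\|\bar\xi\,Q(\xi b)-m_hb\|_{-1,h}^2\le Ch^2L.
$$

*Proof.* Let $(\psi_j)$ be an orthonormal basis of $W_h$ for $\|\cdot\|_{1,h}$. Then $\|y\|_{-1,h}^2=\sum_j|\langle y,\psi_j\rangle|^2$. By (6), $\sum_j|\psi_j(x)|^2\le CL$ at every point. Independence gives

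$$
\mathbb E\|\bar\xi r\|_{-1,h}^2=\sum_T|T|^2\sigma_T^2|r_T|^2\sum_j|(\psi_j)_T|^2\le Ch^2L\|r\|^2.
$$

This is the first bound.

Since $QD$ vanishes on $V_h^0$, the rank of $\Pi$ is at most the number of boundary vertices. Hence

$$
\mathbb E\|\Pi(\xi b)\|^2=\sum_T|T|\sigma_T^2|b_T|^2\|\Pi e_T\|^2\le Ch^2\operatorname{rank}\Pi\le Ch.
$$

For the third bound, fix $\psi\in W_h$ and write

$$
\langle\bar\xi Q(\xi b),\psi\rangle=\sum_{T,T'}q_{TT'}\bar\xi_T\xi_{T'},\qquad q_{TT'}=|T|^{1/2}|T'|^{1/2}\,\bar\psi_T\,b_{T'}\langle Qe_{T'},e_T\rangle.
$$

The mean of this sum is $\langle m_hb,\psi\rangle$. Terms with different unordered pairs $\{T,T'\}$ are uncorrelated. So its variance is at most

$$
C\sum_{T,T'}|q_{TT'}|^2\le Ch^2\sum_T|T||\psi_T|^2\|Qe_T\|^2\le Ch^2\|\psi\|^2.
$$

Take $\psi=\psi_j$ and use $\sum_j\|\psi_j\|^2\le CL$. ∎

We now define the approximate minimizer

$$
F=g_h+\varepsilon\chi+\text{const},\qquad\chi=S(\xi b),\qquad F(p_1)=0.
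$$

Since $\|\nabla\chi\|\le C$, the discrete Sobolev inequality gives $N_K(F-g)\le C\varepsilon\sqrt L$ for $\varepsilon\ge h$.

Fix a weight $m$. On the event of Proposition 4 there is a unique $U\in V_h$ with $U(p_1)=0$ and

$$
\mathcal E(U,\phi)=\varepsilon^2\Lambda_m\overline{J\phi}\qquad(\phi\in V_h).
$$

It does not depend on $g$. By (7),

$$
f_h=U/U(p_2),\qquad\lambda_h=\varepsilon^2\Lambda_m/U(p_2). \tag{16}
$$

Finally, put $Y=\mathbf 1_{\Omega_h}m_hb-m\,\partial f_m$ and

$$
\delta_h=\sup_{\phi\in V_h,\ \|\phi\|_\varepsilon\le\varepsilon}\Big|\int_\Omega Y\,\overline{\partial\phi}\Big|,\qquad\rho_h=h(h/\varepsilon)^\alpha+\varepsilon\sqrt h+\varepsilon^2\sqrt L.
$$

**Lemma 4 (error of the approximate minimizer).** *Under (W), $\|U-F\|_\varepsilon\le C_0\varepsilon\delta_h+O_P(\rho_h)$.*

*Proof.* Since $D\chi=P(\xi b)$, we have $\tilde DF=r-\varepsilon Q(\xi b)-\varepsilon^2\xi\partial\chi$. Therefore

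$$
\begin{aligned}
\mathcal E(F,\phi)-\varepsilon^2\langle m_hb,\partial\phi\rangle
={}&\langle r,D\phi\rangle-\varepsilon\langle\bar\xi r,\partial\phi\rangle-\varepsilon\langle\Pi(\xi b),QD\phi\rangle\\
&+\varepsilon^2\langle\bar\xi Q(\xi b)-m_hb,\partial\phi\rangle-\varepsilon^2\langle\xi\partial\chi,\tilde D\phi\rangle.
\end{aligned}
$$

Take the supremum of each term over $\|\phi\|_\varepsilon\le1$. By Lemmas 2 and 3, (8) and Markov's inequality, the five suprema are, in order,

$$
O\big(h(h/\varepsilon)^\alpha\big),\quad O_P(\varepsilon h\sqrt L),\quad O_P(\varepsilon\sqrt h),\quad O_P(\varepsilon^2\sqrt L),\quad O(\varepsilon^2).
$$

Their sum is $O_P(\rho_h)$.

Next write $\phi=\phi^\sharp+\phi'$ by Proposition 3, and apply (4) to $\phi^\sharp$. This gives

$$
\langle m_hb,\partial\phi\rangle-\Lambda_m\overline{J\phi}=\int_\Omega Y\,\overline{\partial\phi}+\int_\Omega m\,\partial f_m\,\overline{\partial\phi'}-\Lambda_m\overline{J\phi'}.
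$$

The right side has modulus at most $(\delta_h/\varepsilon+C\sqrt L)\|\phi\|_\varepsilon$. Altogether, simultaneously for all $\phi$,

$$
|\mathcal E(U-F,\phi)|\le\big(\varepsilon\delta_h+O_P(\rho_h)\big)\|\phi\|_\varepsilon.
$$

Take $\phi=U-F$ and use Proposition 4. ∎

*Proof of Theorem 1.* Since $\sqrt h\le h/\varepsilon+\varepsilon$, we have $\rho_h/\varepsilon\le C(h/\varepsilon+\varepsilon\sqrt L)$. By (10) and (W), $N_K(U-F)\le C_0\varepsilon^{-1}\|U-F\|_\varepsilon$. Thus

$$
N_K(U-g)\le C_0\delta_h+O_P(h/\varepsilon+\varepsilon\sqrt L). \tag{17}
$$

*Part 1.* Given $\tau>0$, choose $g$ to be a polynomial in $w$ with $g(p_1)=0$ and $N_K(g-f_m)\le\tau$. Write

$$
Y=Y_1+\mathbf 1_{\Omega_h}m_h(b-\partial g)+m\,\partial(g-f_m),\qquad Y_1=(\mathbf 1_{\Omega_h}m_h-m)\partial g.
$$

The last two terms contribute at most $Ch+C_0\tau$ to $\delta_h$.

To treat $Y_1$, let $\|\phi\|_\varepsilon\le\varepsilon$. Then $\partial\phi'=O(\varepsilon)$ and $\partial\phi^\sharp=O(1)$ in $L^2(\Omega)$. By Montel's theorem and this $L^2$ bound, the functions $\partial\phi^\sharp$ lie in a fixed compact subset of $L^1(\Omega)$. The functions $Y_1$ are uniformly bounded and tend weakly to zero, so their pairings tend to zero uniformly on that subset.

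Hence $\limsup\delta_h\le C_0\tau$. As $\tau$ is arbitrary, (17) gives $N_K(U-f_m)\to0$ in probability. In particular $U(p_2)\to1$, and (16) completes the proof.

*Part 2.* Take $m=c_*(1-|\mu|^2)$ and $g=f_*$. Let $s\in W_h$ consist of the face averages of $\partial f_*$. Up to an error $O(h)$ in $L^2(\Omega)$,

$$
Y=\mathbf 1_{\Omega_h}\big(m_h-c_*(1-|\mu_h|^2)\big)s.
$$

Definition 2 and (8) give $\delta_h\le C(h+\varepsilon\sqrt L)$. Apply (17) and (16). ∎

For balanced noise and $g=f_*$, we have also proved

$$
\|U-F\|_\varepsilon=O_P(\rho_h). \tag{18}
$$

## 5 The Threshold for Bijectivity

Following [19], let $\mathcal B(\tilde\mu)=\bar\partial f_h/\partial f_h$ denote the Beltrami field of the output.

**Theorem 2.** *Let the noise be balanced, and let $\varepsilon=h^\gamma$.*

1. *If $1/2<\gamma<1$, then $\|\nabla(f_h-f_*)\|_\infty\to0$ and $\|\mathcal B(\tilde\mu)-\mu\|_\infty\to0$ in probability. W.h.p. $f_h$ is an orientation-preserving homeomorphism of $\overline{\Omega_h}$ onto its image.*
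2. *If $0<\gamma<1/2$, then w.h.p. the following holds for both $i=1,2$. The map $f_h$ is not injective on $B(p_i,2\varepsilon^2)$, and its Jacobian is nonpositive on some face meeting this disk.*

The exponent has a simple explanation. By (7), each pin exerts a force $\lambda_h\approx\varepsilon^2$. This produces a logarithmic spike, whose slope at the mesh scale is $\varepsilon^2/h$. The proof uses two more lemmas, in which $g=f_*$.

**Lemma 5 (uniform bound for the corrector).** *We have $\|\nabla\chi\|_\infty=O_P(\sqrt L)$. Hence $\|\nabla(F-f_*)\|_\infty\to0$ in probability under (W).*

*Proof.* For a fixed face $T$, the functional $\psi\mapsto(\partial S\psi)_T$ has norm at most $C/h$ on $W_h$. Thus

$$
(\partial\chi)_T=\sum_{T'}\beta_{T'}\xi_{T'},\qquad \beta_{T'}=|T'|^{1/2}b_{T'}(\partial Se_{T'})_T,\qquad\sum_{T'}|\beta_{T'}|^2\le C.
$$

Hoeffding's inequality gives $\mathbb P(|\partial\chi|_T>x)\le4e^{-cx^2}$, and the same holds for $\bar\partial\chi$. Take a union bound over the $O(h^{-2})$ faces. The second claim follows from Lemma 2. ∎

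**Lemma 6 (height of the spike).** *For $0<\theta<1$, small $h$ and $i=1,2$,*

$$
\sup_{B(p_i,h^\theta)}|f_h-f_h(p_i)|\ge c_\theta L\lambda_h.
$$

*Proof.* Denote the supremum by $X$. Put $u=f_h-f_h(p_i)$ and $t=h^{(1+\theta)/2}$. Let $\eta_1$ be a logarithmic cutoff at $p_i$ with radii $t$ and $h^\theta/2$. The function $I(\eta_1^2u)$ vanishes at both pins. By (7), Lemma 1 applies with $\nu=\tilde\mu$ and $R=0$. It gives

$$
\|\nabla f_h\|_{L^2(B(p_i,t/2))}\le C_\theta L^{-1/2}X.
$$

Let $\eta_2$ be a logarithmic cutoff at $p_i$ with radii $h$ and $t/4$. Then $|J\eta_2|=1$, so (7) gives

$$
\lambda_h=|\mathcal E(f_h,\eta_2)|\le C\|\nabla f_h\|_{L^2(B(p_i,t/2))}\|\nabla\eta_2\|\le C_\theta X/L.\qquad∎
$$

*Proof of Theorem 2.* Put $e=U-F$. Recall that $f_h=U/U(p_2)$ and that $U(p_2)\to1$ in probability.

*Part 1.* By (8) and (18),

$$
\|\nabla e\|_\infty=O_P\Big(\sqrt L\,\big(h^{\alpha(1-\gamma)}+h^{\gamma-1/2}+h^{2\gamma-1}\sqrt L\big)\Big).
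$$

The right side tends to zero. With Lemma 5, this gives $\|\nabla(f_h-f_*)\|_\infty\to0$ in probability.

Since $\partial f_*$ is bounded away from zero, the Beltrami fields converge uniformly, and w.h.p. all Jacobians are positive. Since $\Omega_h$ is convex, the Lipschitz constant of $f_h-f_*$ on it tends to zero. As $f_*$ is bi-Lipschitz, $f_h$ is injective w.h.p.

*Part 2.* Now $h\le\varepsilon^2$, so (18) gives $\|e\|_\varepsilon=O_P(\varepsilon^2\sqrt L)$. Let $B=B(p_i,2\varepsilon^2)$, and write $U=F+e^\sharp+e'$. Lemma 5, Proposition 3 and (3) give

$$
\|\nabla F\|_{L^2(B)}=O_P(\varepsilon^2),\qquad\|\nabla e'\|_{L^2(B)}\le C\|e\|_\varepsilon,\qquad\|\nabla e^\sharp\|_{L^2(B)}\le C\varepsilon\|e\|_\varepsilon.
$$

Hence $\|\nabla f_h\|_{L^2(B)}=O_P(\varepsilon^2\sqrt L)$. By averaging over radii, we find a concentric disk $B'$, with radius between $\varepsilon^2$ and $2\varepsilon^2$, such that the curve $f_h(\partial B')$ has length $O_P(\varepsilon^2\sqrt L)$.

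On the other hand, $\lambda_h\ge c\varepsilon^2$ w.h.p. by Theorem 1. Lemma 6 with $\theta=2\gamma$ then shows that $f_h(B')$ has diameter at least $c\varepsilon^2L$. So w.h.p. $f_h(B')$ is not contained in the convex hull of $f_h(\partial B')$.

A continuous injective map sends $B'$ into the region bounded by the image of $\partial B'$. Thus $f_h$ is not injective on $B$.

Suppose finally that the Jacobian were positive on all faces meeting $B'$. Then $f_h(B')$ would contain a point outside the convex hull and outside the images of the edges. The degree of $f_h|_{B'}$ at this point would be positive. But the winding number of $f_h(\partial B')$ around it is zero, a contradiction. ∎

## 6 Sharpness of the Assumptions

**Theorem 3.**

1. *If $\mu\equiv0$ and $\varepsilon/h\to0$, then $\|\nabla(f_h-f^0)\|\le C\varepsilon/h$, where $f^0=(z-p_1)/(p_2-p_1)$.*
2. *If $h/\varepsilon_0\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ as in (12), then $\|\nabla f_h\|_{L^1}=O_P\big(1/(\varepsilon\sqrt L)\big)$. In particular, the map collapses when $\varepsilon\sqrt L\to\infty$.*
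3. *If (W) holds but a pin lies on $\partial\Omega$, then $\|\nabla f_h\|\to0$ in probability.*

*Proof. Part 1.* Let $u=f_h-f^0$. Minimality gives $\|\tilde Du\|\le2\|\tilde Df^0\|\le C\varepsilon$. By Proposition 2, (6) and Poincaré's inequality, there is a constant $\beta$ with $\|\partial u-\beta\|\le Ch^{-1}\|\bar\partial u\|$. Apply (10) to $u-\beta(z-p_1)$ and evaluate at $p_2$. This gives $|\beta|\le Ch^{-1}\|\bar\partial u\|$. Hence

$$
\|\nabla u\|\le Ch^{-1}\|\bar\partial u\|\le C(\varepsilon/h)(1+\|\partial u\|),
$$

and the last term can be absorbed.

*Part 2.* A logarithmic cutoff at $p_2$, with radii $h$ and a small constant, is admissible in (1). Hence $\lambda_h\le C/L$.

Let $G_n$ be the union of the faces that can be reached from $G$ by at most $n$ edge crossings, and put $G_{-1}=\emptyset$. By (9),

$$
\|\partial f_h\|_{L^2(G_{n+1})}\le C\big(\|\partial f_h\|_{L^2(G_n)}+\lambda_h^{1/2}\big).
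$$

With (12), this gives $\|\partial f_h\|_{L^2(G_n)}\le C^{n+1}\varepsilon^{-1}\lambda_h^{1/2}$.

By convexity, faces at distance $d$ are joined by at most $C(1+d/h)$ crossings. So for $C\le n\le C/h$, at least $cn^2$ stars with no common face lie within $n$ crossings of any given face. Their centers are good independently, each with probability at least $c_0$. Thus $\mathbb E|G_n\setminus G_{n-1}|\le Ce^{-cn^2}$ for all $n$.

W.h.p. $G\ne\emptyset$, and then the sets $G_n$ exhaust $\Omega_h$. In that case

$$
\|\partial f_h\|_{L^1}\le\varepsilon^{-1}\lambda_h^{1/2}\sum_{n\ge0}C^{n+1}|G_n\setminus G_{n-1}|^{1/2}.
$$

The sum has bounded expectation. Finally, $|\bar\partial f_h|\le|\partial f_h|+|\tilde Df_h|$.

*Part 3.* By symmetry we may take $p_2\in\partial\Omega$, and we renormalize $w$ so that $w(p_2)=1$. The function $y_n=\sum_{j=1}^nw^j/j$ satisfies $|Jy_n|\sim\log n$ and $\int_\Omega|\partial y_n|^2\le C\log n$. Using $I(y_n-y_n(p_1))/Jy_n$ as a competitor in (1) gives

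$$
\lambda_h^{1/2}\le C_nh+C\varepsilon(\log n)^{-1/2}.
$$

Letting $h\to0$ and then $n\to\infty$ shows that $\lambda_h/\varepsilon^2\to0$. Proposition 4 does not involve the pins, and it gives $\|\nabla f_h\|\le C\lambda_h^{1/2}/\varepsilon$ w.h.p. ∎

## 7 A Deterministic Bijective Solver

The penalty generated by the noise can be added directly. Let $\hat f_h\in V_h$ minimize

$$
\int_{\Omega_h}|f_{\bar z}-\mu_hf_z|^2+\varepsilon^2\int_{\Omega_h}(1-|\mu_h|^2)|f_z|^2,\qquad f(p_1)=0,\ f(p_2)=1.
$$

This is one positive definite linear system, with the sparsity pattern of LSQC.

**Theorem 4.** *Let $\varepsilon=h^\gamma$ with $1/2<\gamma<1$. For every family of meshes as in Section 2.2,*

$$
N_K(\hat f_h-f_*)\le Ch^{1-\gamma},\qquad\|\nabla(\hat f_h-f_*)\|_\infty\to0.
$$

*For all small $h$, the map $\hat f_h$ is an orientation-preserving homeomorphism of $\overline{\Omega_h}$ onto its image.*

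*Proof.* Put $m_h=1-|\mu_h|^2$, $m=1-|\mu|^2$ and $g=f_*$. Replace $\mathcal E$ by

$$
\hat{\mathcal E}(u,\phi)=\langle Du,D\phi\rangle+\varepsilon^2\langle m_h\partial u,\partial\phi\rangle.
$$

By definition, $\hat{\mathcal E}(u,u)\ge c\|u\|_\varepsilon^2$. Define $U$ as before, so that $\hat f_h=U/U(p_2)$, and take $F=g_h-g_h(p_1)$. The first identity in the proof of Lemma 4 becomes

$$
\hat{\mathcal E}(F,\phi)-\varepsilon^2\langle m_hb,\partial\phi\rangle=\langle r,D\phi\rangle.
$$

Moreover, $\delta_h\le C\|Y\|_{L^2(\Omega)}\le Ch$. Lemma 2 and the remainder of that proof give $\|U-F\|_\varepsilon\le C\rho_h$.

The first estimate now follows as in (17), since $\varepsilon\sqrt L\le Ch^{1-\gamma}$. By (8) and Lemma 2, $\|\nabla(U-f_*)\|_\infty\to0$. The remaining claims follow as in part 1 of Theorem 2. ∎

## 8 Conclusions

Noise that tends to zero uniformly can determine the whole free boundary computed by the LSQC operator. Between the amplitudes $h$ and $|\log h|^{-1/2}$, it selects the solution of the Beltrami equation of least weighted area. For balanced noise the limit is an explicit map onto a convex domain, and the discrete maps lose injectivity at the exponent $1/2$. The same mechanism gives a deterministic method that is bijective on fine meshes.

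The results are asymptotic, and we have not estimated the constants or run numerical experiments. We have not determined the behavior at the three critical scales $\varepsilon\asymp h$, $h^{1/2}$ and $|\log h|^{-1/2}$. The proofs also assume a smooth underlying coefficient and noise that is independent from face to face. Noise placed on vertices and then averaged over faces, as in [19], has short-range correlations and is not covered.

## References

1. Astala, K., Iwaniec, T., Martin, G.: Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane. Princeton University Press (2009)
2. Astala, K., Rohde, S., Saksman, E., Tao, T.: Homogenization of iterated singular integrals with applications to random quasiconformal maps. arXiv:2006.11602
3. Bieberbach, L.: Zur Theorie und Praxis der konformen Abbildung. Rend. Circ. Mat. Palermo 38, 98–112 (1914)
4. Bishop, C.M.: Training with noise is equivalent to Tikhonov regularization. Neural Comput. 7, 108–116 (1995)
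5. Brenner, S.C., Scott, L.R.: The Mathematical Theory of Finite Element Methods, 3rd edn. Springer (2008)
6. Chéritat, A., Tahar, G.: Similarity surfaces, connections, and the measurable Riemann mapping theorem. arXiv:2212.12614
7. Dym, N., Lipman, Y., Slutsky, R.: A linear variational principle for Riemann mappings and discrete conformality. arXiv:1711.02221
8. Foster, R.M.: The average impedance of an electrical network. In: Reissner Anniversary Volume, pp. 333–340. Edwards (1949)
9. Giaquinta, M.: Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems. Princeton University Press (1983)
10. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30 (1963)
11. Ivrii, O., Marković, V.: Homogenization of random quasiconformal mappings and random Delauney triangulations. arXiv:1905.07932
12. Lévy, B., Petitjean, S., Ray, N., Maillot, J.: Least squares conformal maps for automatic texture atlas generation. ACM Trans. Graph. 21, 362–371 (2002)
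13. McLean, W.: Strongly Elliptic Systems and Boundary Integral Equations. Cambridge University Press (2000)
14. Mullen, P., Tong, Y., Alliez, P., Desbrun, M.: Spectral conformal parameterization. Comput. Graph. Forum 27(5) (2008)
15. Nitsche, J.A., Schatz, A.H.: Interior estimates for Ritz–Galerkin methods. Math. Comp. 28, 937–958 (1974)
16. Pommerenke, C.: Boundary Behaviour of Conformal Maps. Springer (1992)
17. Qiu, D., Lam, K.C., Lui, L.M.: Computing quasiconformal folds. arXiv:1804.03936
18. Sawhney, R., Crane, K.: Boundary first flattening. ACM Trans. Graph. 37(1), Article 5 (2017)
19. Xu, Z., Lui, L.M.: Free-boundary quasiconformal maps via a least-squares operator in diffeomorphism optimization. arXiv:2511.11679
20. Xu, Z., Lui, L.M.: Two-chart Beltrami optimization for distortion-controlled spherical bijection with application to brain surface registration. arXiv:2602.01589
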